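# Sample Complexity of Multi-category Classifiers of Bounded Crossing Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distribution-free uniform convergence of the truncated hinge risk for $C$-category classifiers whose component functions on $\mathbb R^d$, $d\ge2$, have bounded variation. A bound on the usual total variation does not make the fat-shattering dimension finite. We show that a bound on the variation of Ashton and Doust, a notion from spectral theory, does. The resulting space contains Lipschitz functions, threshold networks and oblique decision trees, and its ball of radius $V$ has fat-shattering dimension of order $(V/\epsilon)^d$. For the associated margin class, the fat-shattering dimension and the uniform metric entropy are both of order $C(V/\epsilon)^d+(V/\epsilon)\,C\ln C$. For $d\ge3$ this determines the sample complexity up to constants depending only on $d$. In the plane we determine it up to a factor $\ln(1/\epsilon)$, and we find the exact dependence on the accuracy $\epsilon$ by extending the Ajtai–Komlós–Tusnády theorem to all Crofton metrics at once.

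## 1. Introduction

For a margin classifier, the number of examples needed to bring empirical and true risks close under every distribution is governed by two capacity measures: the fat-shattering dimension and the empirical metric entropy. Functions of variation at most $V$ on an interval are a classical example [2]. Their fat-shattering dimension is of order $V/\epsilon$, like that of Lipschitz functions, although they may jump at arbitrary places.

Musayeva [17] proposed to base multi-category classification in $\mathbb R^d$ on bounded variation, and stated a bound $O(\epsilon^{-d})$ on the fat-shattering dimension. For the distributional total variation used there, this bound cannot hold when $d\ge2$. A smooth bump of height $M$ and radius $r$ has total variation $O(Mr^{d-1})$, so every finite set is shattered. The same obstruction is discussed for regression in [14]. The variation of Hardy and Krause avoids it, but is infinite for indicators of oblique half-spaces and for some Lipschitz functions. We therefore ask:

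*Is there a natural space of $BV$ functions, containing Lipschitz functions and jumps in all directions, for which the bound $O(\epsilon^{-d})$ is true? If so, how does the sample complexity depend on the number of classes?*

We answer with the variation that Ashton and Doust [3, 10] introduced in the plane to build a functional calculus for operators. It divides the variation along a polygonal path by the largest number of times that a hyperplane crosses the path, so we call it the *crossing variation*. To our knowledge, its statistical capacity has not been studied. The bound $O(\epsilon^{-d})$ follows quickly from the spanning paths of Chazelle and Welzl [7]. It extends the estimate for Lipschitz functions [12] to a much larger, affine invariant space.

The dependence on $C$ takes more work. Write $W=V/\epsilon$. For component classes of dimension $W^d$, the decomposition theorem of [17], which is unaffected by the obstruction above, bounds the dimension of the margin class by $O(CW^d\ln^2(CW))$. The result of Attias and Kontorovich [4] lowers the exponent $2$ to any number above $1$. We show that the exact order is

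$$CW^d+WC\ln C .$$

Thus a logarithm is necessary, but it matters only when $C$ is exponentially large in $W^{d-1}$. The proof approximates every component function from below, so that only two components contribute to the error at each example.

In the plane, the entropy integral loses a logarithm. We recover it with an isoperimetric inequality for line arrangements. This also strengthens the matching theorem of Ajtai, Komlós and Tusnády [1] and its extension to general measures [19].

Section 2 gives the definitions and Section 3 the approximation scheme. Section 4 treats one component class. Section 5 treats the margin class and the sample complexity, and Section 6 concludes. The appendix contains a counting lemma.

## 2. Preliminaries

Let $d\ge2$ and $C\ge3$. Let $\mathcal X\subseteq\mathbb R^d$ be a Borel set with nonempty interior, such as $[0,A]^d$ or $\mathbb R^d$, and put $\mathcal Z=\mathcal X\times\{1,\dots,C\}$. The letters $K,c$ denote positive constants that depend only on $d$ and may change from line to line. The symbols $\lesssim$ and $\asymp$ hide such constants.

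For a finite list $\mathbf x=(x_0,\dots,x_r)$ in $\mathcal X$, with repetitions allowed, put

$$v(f,\mathbf x)=\sum_{i=1}^r|f(x_i)-f(x_{i-1})|,\qquad \operatorname{cr}(\mathbf x)=\max_H v(1_H,\mathbf x),$$

where $H$ ranges over closed half-spaces. The **crossing variation** $\operatorname{var}(f)$ is the least $V$ such that $v(f,\mathbf x)\le V\operatorname{cr}(\mathbf x)$ for all lists.

On a line this is the Jordan variation. In the plane it is the variation of [3, 10]. Their count of crossings differs from ours by at most one, which has no effect because a list can be traversed back and forth. Planar versions of most of the following facts appear in those papers.

**Lemma 1.**

1. If $|\Phi(u)-\Phi(u')|\le\sum_j\lambda_j|u_j-u'_j|$, then $\operatorname{var}(\Phi(f_1,\dots,f_t))\le\sum_j\lambda_j\operatorname{var}(f_j)$. In particular, a $[0,h]$-valued function of $t$ half-space indicators has crossing variation at most $th$.
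2. The crossing variation of $x\mapsto u(\langle w,x\rangle)$ is at most the Jordan variation of $u$.
3. If $f$ is $\lambda$-Lipschitz, and is defined on or supported in a cube of side $a$, then $\operatorname{var}(f)\le d\lambda a$.
4. A Borel function on $[0,A]^d$ has distributional total variation at most $dA^{d-1}\operatorname{var}(f)$.

*Proof.* For (1), sum along a list and use $\operatorname{var}(1_H)\le1$. For (2), on a finite set the function is a constant plus a combination of half-space indicators whose coefficients are successive increments of $u$. For (3), apply (1) and (2) to the $d$ coordinates, clipped to the cube. For (4), a monotone list on a line has $\operatorname{cr}\le1$. So $f$ has Jordan variation at most $\operatorname{var}(f)$ on every axis-parallel line, and Fubini's theorem applies. ∎

Fix $0<\gamma\le M\le V$. Let $\mathcal G_0$ be the set of Borel functions $\mathcal X\to[0,M]$ with crossing variation at most $V$, and let $\mathcal G=\mathcal G_0^C$. As in [17], for $g\in\mathcal G$ set

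$$f_g(x,y)=\tfrac12\Big(g_y(x)-\max_{k\ne y}g_k(x)\Big),\qquad f_{g,\gamma}=\max(0,\min(\gamma,f_g)),$$

and let $\mathcal F_{\mathcal G,\gamma}=\{f_{g,\gamma}:g\in\mathcal G\}$. The truncated hinge loss of $g$ is $1-f_{g,\gamma}/\gamma$. Its mean under a distribution $P$ on $\mathcal Z$ is $L_\gamma(g)$, and its mean on an i.i.d. sample of size $n$ is $L_{\gamma,n}(g)$. Put

$$U_n=\sup_{g\in\mathcal G}\big(L_\gamma(g)-L_{\gamma,n}(g)\big),$$

understood as an essential supremum, hence as a supremum over a countable subclass. The **sample complexity** $n^*(\epsilon,\delta)$ is the least integer such that $P^n(U_n>\epsilon)\le\delta$ for all $P$ and all $n\ge n^*(\epsilon,\delta)$.

A class $\mathcal F$ *$\epsilon$-shatters* $t_1,\dots,t_D$ if there are numbers $s_i$ such that, for each $\beta\in\{-1,1\}^D$, some $f\in\mathcal F$ satisfies $\beta_i(f(t_i)-s_i)\ge\epsilon$ for all $i$. The largest such $D$ is the fat-shattering dimension $d_{\mathcal F}(\epsilon)$.

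Let $\mathcal M_2(\epsilon,\mathcal F,n)$ be the largest size, over all samples $t_1,\dots,t_n$, of a subset of $\mathcal F$ that is $\epsilon$-separated for the distance $(\frac1n\sum_i|f(t_i)-f'(t_i)|^2)^{1/2}$. The empirical Rademacher complexity is $\hat R_n(\mathcal F)=\mathbb E\sup_f\frac1n\sum_i\sigma_if(t_i)$, with independent uniform signs $\sigma_i$.

## 3. Approximation via Random Hyperplane Arrangements

Fix $x_1,\dots,x_n\in\mathcal X$ throughout this section. Let $\nu$ be a probability distribution on hyperplanes $\{\langle w,x\rangle=t\}$ under which $(w,t)$ has a density. Its *Crofton pseudometric* $\rho_\nu(x,x')$ is the probability that the hyperplane separates $x$ from $x'$. It is at most $1$ and is additive along lines.

The next lemma uses the duality between crossing numbers and weighted hyperplanes, an idea familiar from [7, 11].

**Lemma 2.** For each $f\in\mathcal G_0$ there are such a distribution $\nu$ and a function $\tilde f:\mathbb R^d\to[0,M]$ with $\tilde f(x_i)=f(x_i)$ for all $i$ and

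$$|\tilde f(x)-\tilde f(x')|\le V\rho_\nu(x,x')\qquad\text{for all }x,x'\in\mathbb R^d.$$

*Proof.* Given weights $w_{ij}\ge0$, form a list that steps between $x_i$ and $x_j$ a total of $\lfloor tw_{ij}\rfloor$ times for each pair, with at most $n^2$ further connecting steps. Dividing by $t$ and letting $t\to\infty$ gives

$$\sum_{i<j}w_{ij}|f(x_i)-f(x_j)|\le V\max_H\sum_{i<j}w_{ij}|1_H(x_i)-1_H(x_j)| .$$

Half-spaces have finitely many traces on the sample. By the minimax theorem, some distribution on these traces satisfies

$$|f(x_i)-f(x_j)|\le V\,\mathbb E|1_H(x_i)-1_H(x_j)|\qquad\text{for all }i,j.$$

Each trace is realized by an open set of parameters $(w,t)$. Spreading its mass over that set gives $\nu$. Finally, take $\tilde f(x)=\min\{M,\ \min_i(f(x_i)+V\rho_\nu(x,x_i))\}$. ∎

The metric depends on $f$, so covering bounds for a fixed Lipschitz class do not apply. We describe the metric approximately by a sample of hyperplanes.

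Fix a simplex $T$ containing all the $x_i$ in its interior. To a finite sequence $R$ of hyperplanes, adjoin the $d+1$ facet hyperplanes of $T$. Call $R$ *generic* if any $d$ of these hyperplanes meet in exactly one point, called a vertex, and no $d+1$ of them meet. Label each vertex by the indices of its $d$ hyperplanes.

The graph $\Gamma_R$ has all these vertices, including those outside $T$. Its edges join consecutive vertices on each line formed by $d-1$ of the hyperplanes. It is connected, since a label can be changed one index at a time.

The hyperplanes cut $T$ into convex polytopes. We locate each sample point $x$ in their bottom-vertex triangulation [15, Section 6.5], as follows. Start with $p_0=x$. Let $F_j$ be the smallest face containing $p_j$, and let $v_j$ be its lexicographically smallest point, which is a vertex. If $F_j=\{v_j\}$, stop. Otherwise let $p_{j+1}$ be the point where the ray from $v_j$ through $p_j$ leaves $F_j$.

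This produces at most $d+1$ vertices. Their convex hull $\Delta_R(x)$ contains $x$. Write $v_0(x)$ for the first vertex, and put $\mathcal D_R=\{\Delta_R(x_i):i\le n\}$. The *type* of $R$ consists of the labelled graph $\Gamma_R$ and, for each $x_i$, the list of labels of $v_0,v_1,\dots$.

A hyperplane *crosses* $\Delta$ if $\Delta$ has points strictly on both sides of it. Let $\omega(\Delta)$ be the $\nu$-probability of this event. It bounds the $\rho_\nu$-diameter of $\Delta$.

Part (b) below is an estimate of Clarkson–Shor type [8]. We prove it by the block argument used for stable compression schemes in [6].

**Lemma 3.** Let $b=d(d+1)+1$ and let $m\ge1$ be an integer.

(a) If $R$ is generic and $|R|\le bm$, then $|\mathcal D_R|\lesssim m^d$. Generic sequences of length $bm$ have at most $\exp(Km\ln(2mn))$ types.

(b) If $R$ consists of $bm$ independent draws from $\nu$, then it is almost surely generic, and for every $i$,

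$$\mathbb E\,\omega(\Delta_R(x_i))^2\le \frac b{m^2},\qquad \mathbb E\sum_{\Delta\in\mathcal D_R}\omega(\Delta)\lesssim m^{d-1}.$$

*Proof.* (a) A simplex in $\mathcal D_R$ is determined by a chain of faces ending at a vertex. There are $O(m^d)$ vertices, and each lies in at most $3^d$ faces. This proves the first claim.

The type can be computed with three kinds of tests:

- finding the side of a hyperplane on which a vertex or a point $p_j$ lies;
- comparing coordinates of two vertices;
- finding the order in which one of the rays meets two hyperplanes.

Each possible test involves boundedly many hyperplanes and at most one $x_i$. By Cramer's rule, the type is therefore determined by the signs of at most $(2mn)^K$ polynomials of bounded degree in $(d+1)bm$ variables. For $s\ge q\ge2$, any $s$ polynomials of degree at most $D$ in $q$ variables have at most $(50Ds/q)^q$ sign patterns [15, Theorem 6.2.1]. The second claim follows.

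(b) Genericity follows from the existence of a density.

We claim that deleting hyperplanes of $R$ that contain none of the $v_j$ leaves $\Delta_R(x)$ unchanged. Suppose inductively that $p_j$ is unchanged. Every hyperplane through $p_j$ contains $F_j$, hence $v_j$, and is kept. For the same reason every hyperplane through $p_{j+1}$ is kept. The new face containing $p_j$ thus has the same affine hull as $F_j$, and coincides with $F_j$ near $v_j$ and near $p_{j+1}$. By convexity its lexicographic minimum is still $v_j$, and the ray still leaves it at $p_{j+1}$. This proves the claim.

Split $R$ into blocks $R_1,\dots,R_b$ of size $m$. At most $d(d+1)<b$ hyperplanes pass through the vertices of $\Delta_R(x_i)$. So for some $l$ this simplex equals $\Delta_{R\setminus R_l}(x_i)$, and no member of $R_l$ crosses it.

Conditionally on $R\setminus R_l$, a given simplex $\Delta$ is crossed by no member of $R_l$ with probability $(1-\omega(\Delta))^m$. The two expectations are therefore at most

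$$b\sup_{t\ge0}t^2e^{-mt}\le \frac b{m^2}\qquad\text{and}\qquad b\,Km^d\sup_{t\ge0}te^{-mt}\lesssim m^{d-1}.\qquad∎$$

## 4. Bounds on Fat-shattering Dimension and Rademacher Complexity of the Component Class

**Theorem 1.** For $0<\epsilon\le M/(4d)$, we have $d_{\mathcal G_0}(\epsilon)\asymp(V/\epsilon)^d$.

*Proof.* By [7], any $D$ points of $\mathbb R^d$ can be ordered into a list $\mathbf x$ with $\operatorname{cr}(\mathbf x)\le KD^{1-1/d}$. Suppose that the points are $\epsilon$-shattered. Let $f$ realize the alternating signs along the list, and let $f'$ realize the opposite signs. Then

$$4\epsilon(D-1)\le v(f-f',\mathbf x)\le2VKD^{1-1/d},$$

which gives the upper bound.

For the lower bound, let $s=\lfloor V/(4d\epsilon)\rfloor\ge1$. Cut a cube in $\mathcal X$ into $s^d$ half-open subcubes, using $d(s+1)$ half-spaces. By Lemma 1(1), $2\epsilon$ times the indicator of any union of subcubes belongs to $\mathcal G_0$. The centers are therefore $\epsilon$-shattered. ∎

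In the plane, entropy of order $\epsilon^{-2}$ gives only $\hat R_n\lesssim V\ln n/\sqrt n$. The next result gives the correct order. For Euclidean Lipschitz functions, the standard method is to enclose the class in one ellipsoid [20]. Here we use one ellipsoid for each type, together with an argument that converts isoperimetry into a resistance bound, as in [5].

**Theorem 2.** Let $d=2$ and $n\ge2$. On every sample, $\hat R_n(\mathcal G_0)\lesssim V\sqrt{\ln n/n}$.

*Proof.* By scaling, assume $V=1$. Here $b=7$, so a generic $R$ of length $7m$ gives $N=7m+3$ lines and $D=\binom N2$ vertices of degree at most $4$. For a function $u$ on the vertices, put

$$\mathcal E(u)=\sum_{vv'\text{ edge of }\Gamma_R}(u(v)-u(v'))^2 .$$

For a type $\tau$, let $E_\tau\subset\mathbb R^n$ consist of the vectors $(u(v_0(x_i)))_{i\le n}$ with $0\le u\le1$ and $\mathcal E(u)\le9$.

*1) Approximation.* We show that for every $f\in\mathcal G_0$ and every $m$ there are a type $\tau$ and a vector $a^{(m)}\in E_\tau$ with

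$$\sum_i\big(f(x_i)-a^{(m)}_i\big)^2\le21n/m^2. \tag{1}$$

Take $\nu$ and $\tilde f$ from Lemma 2, and draw $R$ from $\nu$. Condition on one of the $N$ lines, and parametrize it by $\rho_\nu$-length. At least $N-4$ other lines meet it at independent uniform points of $[0,1]$. The sum of the squared spacings of $N-4$ such points has mean $2/(N-2)$, and further points only decrease it. Hence

$$\mathbb E\,\mathcal E(\tilde f)\le 2N/(N-2)\le3.$$

By Lemma 3, $\mathbb E\sum_i(f(x_i)-\tilde f(v_0(x_i)))^2\le7n/m^2$. Two applications of Markov's inequality give (1).

*2) Isoperimetry.* Let $S$ be a set of at most $D/2$ vertices. Suppose that exactly $p$ lines contain vertices of both $S$ and its complement. Each such line contributes an edge leaving $S$.

If no line has all its vertices in $S$, then $|S|\le\binom p2$. Otherwise every line contains a vertex of $S$, because any two lines meet, and so $|S|\le|S^c|\le\binom p2$. In both cases, at least $\sqrt{|S|}$ edges leave $S$.

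*3) The width of $E_\tau$.* Order the values of a function $u$ as $u_1\ge\dots\ge u_D$, and put $D'=\lfloor D/2\rfloor+1$. For each $s\in\{1,2,4,\dots\}$ with $s<D'$, let $s'=\min(2s,D')$, and let $u^{[s]}$ be $u$ clipped to $[u_{s'},u_s]$.

The function $u^{[s]}$ changes along at most $8s$ edges. For $t\in[u_{s'},u_s)$, the set $\{u>t\}$ has between $s$ and $D/2$ elements. Integrating step 2 over $t$ gives

$$\sqrt s\,(u_s-u_{s'})\le\sum_{vv'}|u^{[s]}(v)-u^{[s]}(v')|\le\sqrt{8s\,\mathcal E(u^{[s]})}.$$

The clipping intervals do not overlap, so $\sum_s\mathcal E(u^{[s]})\le\mathcal E(u)$. Sum over $s$, use the Cauchy–Schwarz inequality, and repeat the argument for $-u$. This yields

$$\max u-\min u\lesssim\sqrt{\mathcal E(u)\ln N}.$$

Fix a vertex $v_*$. On functions modulo constants, with the Hilbert norm $\sqrt{\mathcal E}$, each functional $\ell_i(u)=u(v_0(x_i))-u(v_*)$ thus has norm $O(\sqrt{\ln N})$. For a standard Gaussian vector $\xi\in\mathbb R^n$ we obtain

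$$\mathbb E\sup_{a\in E_\tau}|\langle\xi,a\rangle|\le\sqrt n+3\Big(\sum_i\|\ell_i\|^2\Big)^{1/2}\lesssim\sqrt{n\ln N}. \tag{2}$$

*4) Chaining over types.* Let $m_j=\lceil2^{(3/2)^j}\rceil$ for $j\ge0$, and let $J$ be the first index with $m_J\ge n$. Put $m_{-1}=1$ and $a^{(1)}=0$, which satisfies (1). Then $m_j\le2m_{j-1}^{3/2}$ and $\ln m_J\lesssim\ln n$.

By (1) and Lemma 3(a), for $0\le j\le J$ the increment $a^{(m_j)}-a^{(m_{j-1})}$ lies in one of at most $\exp(Km_j\ln n)$ sets

$$(E_\tau-E_{\tau'})\cap\{a:\|a\|_2\le K\sqrt n/m_{j-1}\}.$$

The supremum of $\langle\xi,a\rangle$ over one such set has mean $O(\sqrt{n\ln m_j})$ by (2). It is also a $(K\sqrt n/m_{j-1})$-Lipschitz function of $\xi$. By Gaussian concentration, the supremum over the union has mean at most

$$K\sqrt{n\ln m_j}+K\frac{\sqrt{n\,m_j\ln n}}{m_{j-1}}\ \lesssim\ \sqrt{n\ln m_j}+m_{j-1}^{-1/4}\sqrt{n\ln n}.$$

Since $\ln m_j\asymp(3/2)^j$, both terms sum over $j\le J$ to $O(\sqrt{n\ln n})$. By (1), the remainder $(f(x_i))_i-a^{(m_J)}$ contributes $O(1)$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages, which finishes the proof. ∎

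**Corollary 1.** Let $X_1,\dots,X_n,X'_1,\dots,X'_n$, $n\ge2$, be i.i.d. with any distribution on $\mathbb R^2$. With $\pi$ ranging over doubly stochastic matrices,

$$\mathbb E\,\min_\pi\max_H\sum_{i,j}\pi_{ij}\,|1_H(X_i)-1_H(X'_j)|\lesssim\sqrt{n\ln n}.$$

*Proof.* Take $\mathcal X=\mathbb R^2$ and $M=V=1$. By the minimax theorem, the variable under the expectation is the optimal transport cost for a pseudometric $\rho(x,x')=\mathbb E|1_H(x)-1_H(x')|$, where $H$ has some finitely supported distribution.

By Kantorovich duality, this cost equals $\sum_i(f(X_i)-f(X'_i))$ for some $f:\mathbb R^2\to[0,1]$ that is $1$-Lipschitz for $\rho$. Such an $f$ belongs to $\mathcal G_0$. Symmetrization and Theorem 2 give the result. ∎

**Remark 1.** Averaging over lines with the Cauchy–Crofton formula recovers the bound $O(\sqrt{n\ln n})$ of [1, 19] on the Euclidean matching cost, for every distribution on the unit square. The corollary gives a single transport plan that meets this bound across every line. Its order is optimal by the lower bound in [1].

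## 5. Capacity of the Margin Class and Sample Complexity Estimate

### 5.1 Metric Entropy

**Theorem 3.** Let $0<\epsilon\le\gamma$ and $W=V/\epsilon$. For every $n$,

$$\ln\mathcal M_2(\epsilon,\mathcal F_{\mathcal G,\gamma},n)\lesssim CW^d+WC\ln C .$$

*Proof.* Fix a sample $z_i=(x_i,y_i)$ and an integer $m\ge1$, and put $\eta=V/m$.

*1) Approximation from below.* Fix $g\in\mathcal G$. For each $k$, take $\nu_k$ and $\tilde g_k$ from Lemma 2. Draw a sequence $R^k$ of $bm$ hyperplanes from $\nu_k$. Let $\omega_k$ and $v_0^k$ denote the corresponding objects of Section 3. For vertices $v$ and simplices $\Delta\in\mathcal D_{R^k}$, define

$$q_k(v)=\lfloor\tilde g_k(v)/\eta\rfloor,\qquad r_k(\Delta)=\lceil m\,\omega_k(\Delta)\rceil,$$

and set

$$\underline g_k(x_i)=\eta\,q_k(v_0^k(x_i))-\eta\,r_k(\Delta_{R^k}(x_i)).$$

The error $e_{ik}=g_k(x_i)-\underline g_k(x_i)$ satisfies

$$0\le e_{ik}\le2\eta+2V\omega_k(\Delta_{R^k}(x_i)).$$

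Lemma 3 gives $\mathbb E e_{ik}^2\lesssim\eta^2$.

Let $k_i\ne y_i$ attain $\max_{k\ne y_i}g_k(x_i)$. This index does not depend on the random hyperplanes. Since all errors are nonnegative,

$$g_{k_i}(x_i)-e_{ik_i}\le\max_{k\ne y_i}\underline g_k(x_i)\le g_{k_i}(x_i).$$

Hence $|f_{g,\gamma}(z_i)-f_{\underline g,\gamma}(z_i)|\le e_{iy_i}+e_{ik_i}$. By Lemma 3 and Markov's inequality, some realization of the hyperplanes satisfies both

$$\frac1n\sum_i|f_{g,\gamma}(z_i)-f_{\underline g,\gamma}(z_i)|^2\le K\eta^2,\qquad\sum_k\sum_{\Delta\in\mathcal D_{R^k}}r_k(\Delta)\le KCm^d. \tag{3}$$

*2) Counting.* The values of $\underline g$ on the sample are determined by the $C$ types and the integers $q_k(v)$ and $r_k(\Delta)$. We use the fact that $\mathbb Z^D$ has at most $2^{2D+s}$ vectors of $\ell_1$-norm at most $s$.

The graph $\Gamma_{R^k}$ has $O(m^d)$ edges, lying on $O(m^{d-1})$ lines. The variation of $\tilde g_k$ along each line is at most $V=m\eta$. Therefore

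$$\sum_{vv'\text{ edge}}|q_k(v)-q_k(v')|\lesssim m^d.$$

The graph is connected and $0\le q_k\le m$. So, given the type, there are at most $\exp(Km^d)$ choices of $q_k$. By (3), there are at most $\exp(KCm^d)$ choices for all the $r_k$ together. Lemma 3(a) counts the types.

Take $m=\lceil KW\rceil$, with $K$ large enough that the distance in (3) is below $\epsilon/2$. Distinct members of an $\epsilon$-separated set then have distinct approximants. Since $m\ln m\le m^d$, we get

$$\ln\mathcal M_2(\epsilon,\mathcal F_{\mathcal G,\gamma},n)\lesssim CW^d+CW\ln(2n). \tag{4}$$

*3) Removing the sample size.* We use the standard random extraction of coordinates. Consider an $\epsilon$-separated set of size $e^L$, with $L\ge1$. Draw $n'=\lceil8W^2L\rceil$ points independently and uniformly from the sample.

Squared differences of the functions lie in $[0,V^2]$. By the multiplicative Chernoff bound, a given pair is at distance below $\epsilon/2$ on the new sample with probability at most $\exp(-n'/(4W^2))\le e^{-2L}$. So some draw keeps all pairs $\epsilon/2$-separated.

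Applying (4) to that draw gives $L\le KCW^d+a\ln L$, where $a=KCW$. Now use $a\ln L\le L/2+a\ln(2a)$ and $W\ln W\le W^d$. ∎

### 5.2 Fat-shattering Dimension

Call a finite set $Z\subset\mathcal Z$ *$h$-free* if every function $Z\to\{0,h\}$ is the restriction of a member of $\mathcal F_{\mathcal G,\gamma}$.

**Lemma 4.** For $0<h\le\gamma/(4d)$, there is an $h$-free set of size $D\ge3$ with

$$D\gtrsim C(V/h)^d+(V/h)\,C\ln C.$$

*Proof.* It suffices to obtain each term separately and keep the larger set.

Take $C$ disjoint cubes in $\mathcal X$. Cut each into $s^d$ subcubes, where $s=\lfloor V/(4dh)\rfloor$, and give the centers in the $k$th cube the label $k$. Let $g_k$ be $2h$ times the indicator of any union of subcubes of the $k$th cube. As in Theorem 1, $g_k\in\mathcal G_0$. At a center with label $k$ we have $f_g=g_k/2$. These $Cs^d$ points are thus $h$-free.

For the second term, let $t=(C-1)\lfloor V/(4h)\rfloor\ge C$. By Lemma 5 in the appendix, unions of $t$ lines shatter a planar set of size at least $ct\ln t$. Place a scaled copy of this set in $\mathcal X$, extend the lines orthogonally to hyperplanes, and give all the points the label $C$.

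Put $g_C=2h$. For $k<C$, let $g_k$ be $2h$ times the indicator of a union of $\lfloor V/(4h)\rfloor$ hyperplanes. A hyperplane is an intersection of two half-spaces, so $g_k\in\mathcal G_0$ by Lemma 1(1). The margin $f_g(x,C)$ is $0$ on the union of all $t$ hyperplanes and $h$ elsewhere. So this set is $h$-free too. ∎

**Theorem 4.** Let $0<\epsilon\le\gamma/(8d)$ and $W=V/\epsilon$. Then

$$d_{\mathcal F_{\mathcal G,\gamma}}(\epsilon)\ \asymp\ \sup_n\ln\mathcal M_2(\epsilon,\mathcal F_{\mathcal G,\gamma},n)\ \asymp\ CW^d+WC\ln C .$$

*Proof.* A $2\epsilon$-free set is $\epsilon$-shattered, so Lemma 4 bounds the dimension from below.

Suppose that $D$ points are $\epsilon$-shattered. By the Varshamov–Gilbert bound, there are at least $e^{D/8}$ sign vectors at mutual Hamming distance at least $D/4$. Functions realizing them are $\epsilon$-separated on these points. Thus $D\le8\ln\mathcal M_2(\epsilon,\mathcal F_{\mathcal G,\gamma},D)$, and Theorem 3 completes the proof. ∎

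### 5.3 Sample Complexity

**Theorem 5.** There is $c_d>0$ such that the following holds for all $\epsilon,\delta\in(0,c_d]$. Put

$$\Lambda=\frac V\gamma,\qquad n_0=\frac{\Lambda\,C\ln C+\ln(1/\delta)}{\epsilon^2}.$$

If $d\ge3$, then

$$n^*(\epsilon,\delta)\asymp C\Big(\frac\Lambda\epsilon\Big)^d+n_0 .$$

If $d=2$, then

$$\frac{C\Lambda^2}{\epsilon^2}\ln\frac1\epsilon+n_0\ \lesssim\ n^*(\epsilon,\delta)\ \lesssim\ \frac{C\Lambda^2}{\epsilon^2}\min\Big\{\ln^2\frac1\epsilon,\ C\ln\frac{C\Lambda}\epsilon\Big\}+n_0 .$$

*Proof.* *1) Upper bounds.* By symmetrization and McDiarmid's inequality, with probability at least $1-\delta$,

$$U_n\le\frac2\gamma\,\mathbb E\hat R_n(\mathcal F_{\mathcal G,\gamma})+\sqrt{\frac{\ln(1/\delta)}{2n}}. \tag{5}$$

Dudley's bound, in the truncated form of [18], gives

$$\hat R_n(\mathcal F_{\mathcal G,\gamma})\le4\alpha+\frac{12}{\sqrt n}\int_\alpha^\gamma\sqrt{\ln\mathcal M_2(t,\mathcal F_{\mathcal G,\gamma},n)}\,dt .$$

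Take $\alpha=\gamma\epsilon/32$ and apply Theorem 3. The first term of (5) is then at most

$$\frac\epsilon4+K\sqrt{\frac Cn}\Big(\Lambda^{d/2}I+\sqrt{\Lambda\ln C}\Big),$$

where $I=\epsilon^{1-d/2}$ for $d\ge3$ and $I=\ln(1/\epsilon)$ for $d=2$. Solving for $n$ gives the bound for $d\ge3$ and the first bound for $d=2$.

The truncated margin is a $1$-Lipschitz function of the score vector in the Euclidean norm. For such functions, Maurer's contraction inequality [16] gives

$$\hat R_n(\mathcal F_{\mathcal G,\gamma})\le\frac{\sqrt2}n\,\mathbb E\sup_g\sum_{i,k}\sigma_{ik}g_k(x_i)=\sqrt2\,C\hat R_n(\mathcal G_0).$$

Together with Theorem 2 and (5), this yields the second bound for $d=2$.

*2) Lower bounds in all dimensions.* Let $P$ be uniform on an $h$-free set of size $D$, and let $P_n$ be the empirical measure. Then

$$U_n\ge\frac h\gamma\,\Theta_n,\qquad\text{where }\Theta_n=\max_S\big(P_n(S)-P(S)\big).$$

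First take $h=4\gamma\epsilon$ in Lemma 4, and $n=\lfloor D/2\rfloor$. Then $\Theta_n\ge1/2$, so $U_n\ge2\epsilon$. Hence $n^*\gtrsim C(\Lambda/\epsilon)^d$.

Next take $h=\gamma/(4d)$. For $n\ge D$, the second and fourth moments of the binomial distribution give $\mathbb E\Theta_n\gtrsim\sqrt{D/n}$ and $\mathbb E\Theta_n^2\le D/n$. By the Paley–Zygmund inequality, $\Theta_n\gtrsim\sqrt{D/n}$ with probability at least an absolute constant. Taking $n=\lfloor cD/\epsilon^2\rfloor$ gives $n^*\gtrsim\Lambda C\ln C/\epsilon^2$.

Finally, keep only two points of this set. The binomial tail estimate $\Pr(\mathrm{Bin}(n,\frac12)>n(\frac12+t))\ge ce^{-Knt^2}$, valid for $0<t\le1/10$, gives $n^*\gtrsim\ln(1/\delta)/\epsilon^2$.

*3) The logarithm in the plane.* Let $\mu$ be uniform on $[0,1]^2$. By [1], the empirical measure $\hat\mu$ of $r\ge1$ independent points from $\mu$ satisfies

$$\mathbb E\,\mathcal W(\hat\mu,\mu)\ge c\sqrt{\ln r/r},\qquad\text{where }\mathcal W(\hat\mu,\mu)=\sup_{u\ 1\text{-Lipschitz}}\int u\,d(\hat\mu-\mu).$$

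Take $C$ disjoint squares in $\mathcal X$. Cut each into $s^2$ cells, with $s=\lceil\Lambda\rceil$, and put $D=Cs^2$. Identify each cell with $[-2,3]^2$, and call $[0,1]^2$ its core. Under $P$, choose a cell uniformly, let $X$ be uniform on its core, and let $Y$ be the index of its square.

After adding a constant, any $1$-Lipschitz function on a core extends to a $1$-Lipschitz function from the cell to $[0,2]$ that vanishes on the boundary. Choose one such function for each cell. Let $g_k$ be $\gamma/20$ times their sum over the $k$th square.

By Lemma 1(3), $\operatorname{var}(g_k)\le2(\gamma/20)(5s)\le V$. Also $f_{g,\gamma}(X,Y)=g_Y(X)/2$. If cell $j$ receives $n_j$ points, with empirical measure $\hat\mu_j$, it follows that

$$U_n\ge\frac1{40}\sum_{j=1}^D\Big(\frac{n_j}n\,\mathcal W(\hat\mu_j,\mu)-2\Big|\frac{n_j}n-\frac1D\Big|\Big),$$

where the first term is zero for an empty cell.

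For $n\ge8D$, Chebyshev's inequality shows that each $n_j$ is at least $n/(2D)$ with probability at least $1/2$. Therefore

$$\mathbb EU_n\ge\frac1{40}\sqrt{\frac Dn}\,\Big(c\sqrt{\ln\frac n{2D}}-2\Big).$$

Take $n=\lceil c'D\epsilon^{-2}\ln(1/\epsilon)\rceil$, with $c'$ and then $c_d$ small enough. Then $\mathbb EU_n\ge2\epsilon$. McDiarmid's inequality gives $P^n(U_n>\epsilon)\ge1-e^{-2n\epsilon^2}>\delta$. ∎

## 6. Conclusions

Bounded crossing variation gives a space of $BV$ functions on which the distribution-free analysis proposed in [17] can be carried out. The capacity of the margin class is determined in every dimension $d\ge2$, and the sample complexity in every dimension $d\ge3$. The term of highest order in $1/\epsilon$ is linear in $C$. The factor $C\ln C$ multiplies only $V/(\gamma\epsilon^2)$.

Two limitations remain. In the plane, our sample complexity bounds match when $\epsilon$ is fixed, and also when $C$ and $V/\gamma$ are fixed, but they can differ by a factor $\ln(1/\epsilon)$ when all the parameters vary together. Also, curved jumps are not covered: the indicator of a disc has infinite crossing variation. Counting crossings with algebraic hypersurfaces of bounded degree would be a natural way to include them.

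## Appendix A. Sets Shattered by Unions of Lines

We do not claim the following auxiliary fact as new. Hoshen and Samotij [13] proved the closely related optimal lower bound for $\varepsilon$-nets for lines, and the analogue for half-spaces in dimension at least four is in [9]. The proof uses the Kautz–Singleton design from group testing.

**Lemma 5.** For $t\ge2$, unions of $t$ lines shatter a set of at least $ct\ln t$ points in the plane.

*Proof.* We may assume that $t$ is large. Let $L=\lceil2\log_2t\rceil$ and $G=\{1,\dots,L\}\times\{1,\dots,3t\}$. Consider the lines $y=\alpha x+\beta$ with integers $1\le\alpha\le t/L$ and $1\le\beta\le2t$. There are $F=2t\lfloor t/L\rfloor\le t^2/2$ of them, and each contains $L$ points of $G$. A uniformly chosen one passes through a given point with probability at most $1/(2t)$.

Draw $t$ of these lines independently. If a line is not drawn but all its $L$ grid points are covered, then $L$ distinct draws must cover them. For a given line, this has probability at most $t^L(2t)^{-L}\le t^{-2}$. So with probability at least $1/2$, the drawn lines are exactly those whose grid points are all covered.

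Each set of lines arises from at most $t^t$ sequences of draws. The unions therefore have at least

$$\frac{F^t}{2t^t}\ge\frac12\Big(\frac tL\Big)^t\ge e^{c|G|}$$

distinct traces on $G$. If their VC dimension on $G$ is $D$, the Sauer–Shelah lemma bounds this number by $(e|G|/D)^D$. Hence $D\gtrsim|G|\asymp t\ln t$. ∎
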